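# Asymptotically exact minimax estimation of the value of a game for anisotropic Hölder classes

Claude

*Autonomous unpublished manuscript*

A function from an anisotropic Hölder class is observed in Gaussian white noise. We regard it as the payoff of a zero-sum game in which each player controls some of the coordinates, and we find in closed form the minimax exact constant for estimating the value of this game. The proof also gives the exact constant for noisy matrix games, where for square matrices the optimal error is half that of the plug-in estimator. For the max-min in pure strategies the exact constant is strictly larger, and we identify it through a covering problem.

*Key Words:* anisotropic Hölder class, minimax exact constant, value of a game, White Noise Model.

## 1 Introduction

We observe

$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in[0,1]^d, \tag{1}$$

where $W$ is a Brownian sheet and $\sigma>0$ is known. For given $\beta\in(0,1]^d$ and $L\in(0,\infty)^d$, the signal belongs to

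$$\Sigma=\Big\{f:\mathbb R^d\to\mathbb R:\ |f(t)-f(t')|\le\sum_{i=1}^dL_i|t_i-t_i'|^{\beta_i}\Big\},$$

or to the subclass $\Sigma_{\rm per}$ of functions with period 1 in each variable. Put

$$\bar\beta=\Big(\sum_{i=1}^d\frac1{\beta_i}\Big)^{-1},\qquad \kappa=\frac{2\bar\beta}{2\bar\beta+1},\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\kappa/2}.$$

Bertin (2004) studied the estimation of $f$ in sup-norm. She obtained the rate $\psi_n$ and an explicit constant $C_0$, recalled in (3).

The modulus defining $\Sigma$ is a sum, so it constrains each group of coordinates separately. This is the natural assumption on the payoff of a game whose players control different coordinates. Write $t=(x,y)$, where $x$ consists of the first $d_1\ge1$ coordinates, and define

$$V(f)=\max_\mu\min_\nu\iint f(x,y)\,\mu(dx)\nu(dy),\qquad V_-(f)=\max_x\min_yf(x,y).$$

Here $x,y$ range over the unit cubes and $\mu,\nu$ over the probability measures on them. Thus $V$ is the value when the players move simultaneously, and $V_-$ is the value when the second player sees the first move. For $T=V$ or $V_-$ we consider

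$$R_n(T,\Sigma)=\inf_{\widehat T_n}\sup_{f\in\Sigma}\mathbb E_f\,w\big(\psi_n^{-1}|\widehat T_n-T(f)|\big), \tag{2}$$

and likewise $R_n(T,\Sigma_{\rm per})$. The loss $w$ is convex, non-decreasing and of polynomial growth, with $w(0)=0$. Both functionals are 1-Lipschitz for the sup-norm, so they can be estimated at least as well as $f$. We ask how much better, and we determine the limit of (2).

Exact constants in sup-norm go back to Korostelev (1993), and Donoho (1994) related them to optimal recovery. The closest work to ours is Lepski (1993), who found the exact constant for $\max f$ when $d=1$, that is, for a game with one player. The related testing problem is treated by Lepski and Tsybakov (2000). Foucart (2025) showed that a shifted plug-in estimator of $\max f$ is optimal under bounded deterministic errors. For noisy matrix games there are sample complexity bounds without exact constants, see for instance Maiti et al. (2023). We know of no exact constant for two players, even for matrices.

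The second player creates a new difficulty. Add independent $\mathcal N(0,1)$ errors to a large $m_1\times m_2$ matrix whose rows belong to the maximizer. If the first column is zero and the other entries are very large, the noise raises the value by about $\sqrt{2\log m_1}$. In the symmetric example it lowers the value by about $\sqrt{2\log m_2}$. However it is shifted, the plug-in estimator therefore errs by at least half the *sum* of these two numbers. We show that the minimax error is half their *maximum*.

Section 2 contains the estimators and the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4. The general lemma on Gaussian games is proved in the Appendix.

## 2 The estimators and main results

For $u\in\mathbb R^d$ write $|u|=\sum_i|u_i|^{\beta_i}$. We use the same notation in each block, so that $|(x,y)|=|x|+|y|$. Distances between points refer to the metric $|u-u'|$. With $\phi(u)=(1-|u|)_+$, the kernel and the constant of Bertin (2004) are

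$$K=\frac{\phi}{\|\phi\|_1},\qquad C_0=\left(\frac{2\sigma^2\prod_iL_i^{1/\beta_i}}{(2\bar\beta+1)\|\phi\|_2^2}\right)^{\kappa/2}. \tag{3}$$

We divide the entropy and the bias between the players by setting

$$a_1=\sum_{i\le d_1}\frac{\bar\beta}{\beta_i},\qquad a_2=1-a_1,\qquad b_1=\int|x|\,K,\qquad b_2=\int|y|\,K.$$

**Lemma 1.** *We have $\|\phi\|_2\|K\|_2=\kappa$ and $b_1+b_2=1-\kappa$.*

The lemmas are proved in the Appendix.

**Change of scale.** Fix $\lambda>0$ and $0<\eta<1$, and put

$$r=\lambda^\kappa C_0\psi_n,\qquad h_i=(r/L_i)^{1/\beta_i},\qquad z^2=\frac{2\log n}{2\bar\beta+1}.$$

Let $F(u)=f(h_1u_1,\dots,h_du_d)/r$ on $\Omega=\prod_i[0,1/h_i]=\Omega_1\times\Omega_2$. In the periodic case $\Omega$ is a torus with the quotient metric. Then $F$ ranges over the 1-Lipschitz functions on $\Omega$, and $T(f)=rT(F)$. By (3), model (1) becomes

$$dZ_u=F(u)\,du+\varepsilon\,dW_u,\qquad \varepsilon=\frac{\sigma}{r\sqrt{nh_1\cdots h_d}}=\frac{\|\phi\|_2}{\lambda z}. \tag{4}$$

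Throughout, $n$ is large. Let $G_1\times G_2$ be a regular grid of $\Omega$ whose step in coordinate $i$ lies between $\frac12(\eta/d)^{1/\beta_i}$ and $(\eta/d)^{1/\beta_i}$. Then $G_k$ is an $\eta$-net of $\Omega_k$, and

$$\log\operatorname{card}G_k=(a_k+o(1))\,z^2/2,\qquad k=1,2. \tag{5}$$

Let $\Pi:\mathbb R^d\to\Omega$ be reduction modulo the periods in the periodic case, and folding by reflection in the faces otherwise. It acts coordinatewise and is 1-Lipschitz. We denote by $K_t$ the density of the image of $K(u-t)\,du$ under $\Pi$.

**The estimator of $V$.** Write $\operatorname{val}M=\max_\mu\min_\nu\mu^\top M\nu$ for the value of a matrix game. Our main tool is the following.

**Lemma 2.** *Let $X=\vartheta+\xi$, where $\vartheta$ is an unknown vector of a finite-dimensional Euclidean space and $\xi$ is standard Gaussian. Given vectors $k_{ij}$, $i\le m_1$, $j\le m_2$, put $v(\vartheta)=\operatorname{val}(\langle k_{ij},\vartheta\rangle)$ and $\xi_{ij}=\langle k_{ij},\xi\rangle$. Suppose that $D,\Lambda\ge1$ satisfy:*

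*(i) $\|\sum c_{ij}k_{ij}\|^2\le D^2\sum c_{ij}^2$ for all real $c_{ij}$;*

*(ii) every row sum and every column sum of the matrix $\big(\mathbb E(\xi_{ij}-\Lambda)_+\big)$ is at most $D$;*

*(iii) $\log(m_1m_2)\le D\Lambda^2$.*

*Then there is an estimator $\hat v(X)$ such that*

$$\sup_\vartheta\mathbb P_\vartheta\big[|\hat v-v(\vartheta)|>(\tfrac12+2\eta)\Lambda\big]\le C\Lambda^{-1/2},$$

*where $C$ depends only on $D$ and $\eta$.*

We apply it in the span of the functions $K_t$, $t\in G_1\times G_2$. We take $k_t=K_t/\|K\|_2$ and $\Lambda=\lambda z$, and we let $X$ and $\vartheta$ be the projections of $dZ/\varepsilon$ and $F/\varepsilon$. The conditions are checked in Section 3. Define

$$\widehat V=\frac{\kappa}{\Lambda}\,\hat v+\frac{b_1-b_2}{2}. \tag{6}$$

**The estimator of $V_-$** (periodic case, $d_1<d$). Let $\mathbb B=\{x\in\mathbb R^{d_1}:|x|\le1\}$, and let $S\subset\mathbb B$ be a finite $\eta$-net containing 0. For $x_0\in G_1$, let $\mathcal G(x_0)$ be the set of non-zero functions

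$$g(x,y)=\max_{s\in S'}\big(1-|x-x_0|-|x-x_0-s|-|y-y_s|\big)_+, \tag{7}$$

where $\emptyset\ne S'\subset S$ and the points $y_s\in G_2$ are at mutual distances at most $2\operatorname{card}S$. Define

$$U(x_0,g)=\frac1{\|g\|_1}\Big(\int g\,dZ+\int|x-x_0|\,g+(\sqrt{a_2}+\eta)\,\varepsilon z\|g\|_2\Big),$$

$$\widehat V_-=\max_{x_0\in G_1}\ \min_{g\in\mathcal G(x_0)}U(x_0,g)-\frac12. \tag{8}$$

The estimators of $V(f)$ and $V_-(f)$ are obtained by truncating (6) and (8), as described at the end of Section 3, and multiplying by $r$.

**Theorem 1.** *The risks $R_n(V,\Sigma_{\rm per})$ and $R_n(V,\Sigma)$ converge to $w(\frac12\lambda_0^\kappa C_0)$, where*

$$\lambda_0^2=\max(a_1,a_2)\ \text{ for }\Sigma_{\rm per},\qquad \lambda_0^2=\frac{2^{d-1}\bar\beta}{\min_i\beta_i}\ \text{ for }\Sigma.$$

For a non-empty set $A\subset\mathbb B$, put

$$\phi_A(x,y)=\big(1-|x|-\operatorname{dist}(x,A)-|y|\big)_+,\qquad N(A)=\|\phi_A\|_2/\|\phi\|_2.$$

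**Theorem 2.** *Let $d_1<d$. The risk $R_n(V_-,\Sigma_{\rm per})$ converges to $w(\frac12\lambda_0^\kappa C_0)$, where $\lambda_0$ is the supremum of those $\lambda$ for which there is a finite covering $\mathbb B=A_1\cup\dots\cup A_l$ with*

$$\sum_{k=1}^l\big(\lambda N(A_k)-\sqrt{a_2}\big)_+^2<a_1. \tag{9}$$

**Theorem 3.** *Suppose that an arbitrary real $m_1\times m_2$ matrix $\theta$ is observed with independent $\mathcal N(0,1)$ errors. As $m=\max(m_1,m_2)\to\infty$,*

$$\inf_{\hat v}\sup_\theta\mathbb E_\theta\,w\left(\frac{|\hat v-\operatorname{val}\theta|}{\sqrt{2\log m}}\right)\longrightarrow w(1/2).$$

**Remark 1.** In Theorem 2,

$$\sqrt{a_1}+\sqrt{a_2}<\lambda_0\le2^{a_1/(2\bar\beta)}(\sqrt{a_1}+\sqrt{a_2}).$$

For the upper bound, some $A_k$ contains 0, and $N(\{0\})^2=2^{-a_1/\bar\beta}$. For the lower bound, take $A_1=\{|x|\le1-\delta\}$ and $A_2=\mathbb B\setminus A_1$ with $\delta$ small. Then $N(A_1)<1$, and $A_2$ contributes nothing to (9) because $\phi_{A_2}\le\delta$.

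Theorem 1 with $d_1=d$ gives the constant $C_0/2$ for $\max f$ on $\Sigma_{\rm per}$. On this class, a simultaneous game is therefore strictly easier to evaluate than a maximum, and a sequential game is strictly harder. For $d=2$, $d_1=1$ and $\beta=(1,1)$, the three constants are $2^{-5/4}C_0$, $2^{-1}C_0$, and a number in $(2^{-3/4}C_0,\,2^{-1/2}C_0]$.

**Remark 2.** On a face of codimension $k$ the one-sided kernel has squared norm $2^k\|K\|_2^2$, rather than $\|K\|_2^2$ as stated in the proof of Proposition 2 of Bertin (2004). This factor explains the two cases of Theorem 1. It is also why we regard $C_0$ as the sup-norm constant of the periodic class. Our proofs do not use her theorem.

**Remark 3.** The estimator (8) is explicit. The estimator (6) is built from minimax tests whose existence is proved by duality, and we give no efficient algorithm for it.

To prove Theorems 1 and 2, we show in Section 3 that, for $\lambda>\lambda_0$ and $\eta$ small enough,

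$$\limsup_{n\to\infty}R_n\le w\big((\tfrac12+3\eta)\lambda^\kappa C_0\big), \tag{10}$$

and in Section 4 that, for $\lambda<\lambda_0$,

$$\liminf_{n\to\infty}R_n\ge w\big(\tfrac12\lambda^\kappa C_0\big). \tag{11}$$

The theorems follow by continuity of $w$. Letting $\lambda\downarrow\lambda_0$ and $\eta\downarrow0$ slowly with $n$ gives asymptotically exact estimators. Theorem 3 is proved along the way.

## 3 Upper bounds

In this section $\lambda>\lambda_0$. Let $\theta$ be the matrix with entries $\theta_t=\int K_tF$, $t\in G_1\times G_2$.

**Proposition 1.** *For every $F$,*

$$-b_1-\eta\le\operatorname{val}\theta-V(F)\le b_2+\eta.$$

*Proof.* Let $\mu$ be optimal for the first player in the game $F$, and let $x'$ be a point of $G_1$ nearest to $x$. For $y\in G_2$ and $(u,u')\in\mathbb R^{d_1}\times\mathbb R^{d-d_1}$,

$$F\big(\Pi(x'+u),\Pi(y+u')\big)\ge F\big(x,\Pi(y+u')\big)-\eta-|u|.$$

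The $\mu$-integral of the first term on the right is at least $V(F)$. Integrating next against $K(u,u')$ gives

$$\int\theta_{(x',y)}\,\mu(dx)\ge V(F)-\eta-b_1\qquad\text{for all }y\in G_2.$$

This proves the left inequality, and the right one is symmetric. □

**Proposition 2.** *Uniformly in $F$,*

$$\mathbb P_F\big[|\widehat V-V(F)|>\tfrac12+3\eta\big]\to0.$$

*Proof.* We check the conditions of Lemma 2, with $D$ independent of $n$. In the periodic case $\|k_t\|=1$. Otherwise let $E(t)$ be the set of coordinates $i$ for which $t_i$ is within 1 of an endpoint of $[0,1/h_i]$. If $E(t)$ has $e$ elements, then $K_t$ is a sum of at most $2^e$ reflected pieces of $K$, so $\|k_t\|^2\le2^e$.

Each point of $\Omega$ lies in the supports of a bounded number of the $K_t$, which gives (i). Condition (iii) follows from (5).

For (ii), a centred Gaussian variable $\zeta$ of variance at most $s^2$ satisfies $\mathbb E(\zeta-\Lambda)_+\le s\exp(-\Lambda^2/2s^2)$. In the periodic case the row and column sums therefore tend to 0, by (5) and $\lambda^2>\max(a_1,a_2)$.

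In the non-periodic case, the grid points with a given set $E(t)$ of size $e$ contribute at most

$$\exp\Big\{\Big(\frac{(d-e)\bar\beta}{\min_i\beta_i}-\frac{\lambda^2}{2^e}+o(1)\Big)\frac{z^2}2\Big\}.$$

This tends to 0 because $2^e(d-e)\le2^{d-1}$.

By (4) and Lemma 1, $\varepsilon\|K\|_2=\kappa/\Lambda$, so $\operatorname{val}\theta=\kappa v(\vartheta)/\Lambda$. Lemma 2 and Proposition 1 now show that, with probability tending to 1,

$$|\widehat V-V(F)|\le\kappa\Big(\frac12+2\eta\Big)+\frac{b_1+b_2}2+\eta\le\frac12+3\eta.\qquad\square$$

**Proposition 3.** *In the setting of Theorem 2, if $\eta$ is small enough, then uniformly in $F$,*

$$\mathbb P_F\big[|\widehat V_--V_-(F)|>\tfrac12+\eta\big]\to0.$$

*Proof.* Write $v=V_-(F)$ and $\xi_g=\int g\,dW/\|g\|_2$.

First let $x_0\in G_1$ be within $\eta$ of an optimal first move. Then $F(x,y)+|x-x_0|\ge v-\eta$ everywhere. Since $\operatorname{card}\mathcal G(x_0)=O(\operatorname{card}G_2)$, relation (5) shows that, with probability tending to 1, $\xi_g\ge-(\sqrt{a_2}+\eta)z$ for all $g\in\mathcal G(x_0)$. On this event $\widehat V_-\ge v-\eta-\frac12$.

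For the other direction, fix any $x_0\in G_1$. For each $s\in S$, choose $y_s\in G_2$ with $F(x_0+s,y_s)\le v+\eta$. Join $s$ and $s'$ when $|y_s-y_{s'}|<2$. Let $S_1,\dots,S_l$ be the connected components of this graph, and $g_1,\dots,g_l$ the corresponding functions (7).

The sets $\{g_k>0\}$ are disjoint, and each non-zero $g_k$ belongs to $\mathcal G(x_0)$. Keeping in (7), for each $x$, only an $s\in S_k$ nearest to $x-x_0$, and integrating first in $y$, we obtain $\|g_k\|_2\ge\|\phi_{S_k}\|_2$.

On $\{g_k>0\}$ the Lipschitz property gives

$$F(x,y)+|x-x_0|\le v+\eta+1-g_k(x,y).$$

Hence $U(x_0,g_k)>v+1+\eta$ implies

$$\xi_{g_k}>\frac{\|g_k\|_2}{\varepsilon}-(\sqrt{a_2}+\eta)z\ge\big(\lambda N(S_k)-\sqrt{a_2}-\eta\big)z.$$

The variables $\xi_{g_k}$ are independent, and $N(S_k)=0$ when $g_k=0$. Therefore

$$\mathbb P_F\Big[\min_{g\in\mathcal G(x_0)}U(x_0,g)>v+1+\eta\Big]\le\exp\Big\{-\frac{z^2}2\sum_k\big(\lambda N(S_k)-\sqrt{a_2}-\eta\big)_+^2\Big\}. \tag{12}$$

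The sets $A_k=\{x\in\mathbb B:\operatorname{dist}(x,S_k)\le\eta\}$ cover $\mathbb B$. Since $\phi_{A_k}\le\phi_{S_k}+\eta I_{[-1,1]^d}$, we have $N(A_k)\le N(S_k)+c\eta$ with $c=2^{d/2}/\|\phi\|_2$.

Fix $\lambda'\in(\lambda_0,\lambda)$, and take $\eta$ so small that $\sqrt{a_2}+\eta+c\lambda\eta\le(\lambda/\lambda')\sqrt{a_2}$. By the definition of $\lambda_0$, the sum in (12) is then at least

$$(\lambda/\lambda')^2\sum_k\big(\lambda'N(A_k)-\sqrt{a_2}\big)_+^2\ge(\lambda/\lambda')^2a_1.$$

By (5), the sum of the probabilities (12) over $x_0\in G_1$ tends to 0. □

It remains to pass from probabilities to risks. Let $\widetilde T$ be the value, or respectively the max-min, of the matrix $(\int K_t\,dZ)$. Then

$$|\widetilde T-T(F)|\le\Delta:=2+\varepsilon\max_t\Big|\int K_t\,dW\Big|.$$

The maximum involves $\exp(O(z^2))$ Gaussian variables of bounded variance, and $\varepsilon=O(1/z)$. So every moment of $\Delta$ is bounded in $n$, and $\mathbb P[\Delta>c_1]\to0$ for some constant $c_1$.

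We project (6) or (8) onto $[\widetilde T-c_1,\widetilde T+c_1]$. On $\{\Delta\le c_1\}$ this does not increase the error, and in all cases the new error is at most $c_1+\Delta$. Propositions 2 and 3, the Cauchy–Schwarz inequality and the polynomial growth of $w$ now give (10).

For Theorem 3, apply Lemma 2 to the canonical basis, with $D=1$ and $\Lambda=\sqrt{2\log m}$. Truncate in the same way around the plug-in estimator, whose error is at most $\max|\xi_{ij}|$, and let $\eta\to0$.

## 4 Lower bounds

In this section $\lambda<\lambda_0$. We construct two priors, one carried by $\{T(F)=0\}$ and one by $\{T(F)=1\}$, such that the resulting laws $\mathbb P_0,\mathbb P_1$ of the observation merge in total variation. This suffices. Indeed, with $\rho=\lambda^\kappa C_0$, convexity gives for every estimator $\widehat T$ of $T(F)$

$$\tfrac12\mathbb E_0w(\rho|\widehat T|)+\tfrac12\mathbb E_1w(\rho|\widehat T-1|)\ge w(\rho/2)\int\min(d\mathbb P_0,d\mathbb P_1),$$

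which yields (11). We use the following standard fact.

**Lemma 3.** *Let $P,Q$ be equivalent probability measures depending on $m$. Suppose that $Q[dQ/dP>m^c]\to0$ as $m\to\infty$, for some $c<1$. Then the total variation distance between $P^{\otimes m}$ and $m^{-1}\sum_iP^{\otimes(i-1)}\otimes Q\otimes P^{\otimes(m-i)}$ tends to 0.*

For $P=\mathcal N(0,1)$ and $Q=\mathcal N(s,1)$, the hypothesis holds when $\limsup s^2/(2\log m)<1$.

**Theorem 1.** Consider first the periodic case. Exchanging the players and the sign of $F$ if necessary, assume $a_1\ge a_2$. Choose $x_1,\dots,x_m\in\Omega_1$ at mutual distances at least 4, with $\log m=(a_1+o(1))z^2/2$. Put

$$F_0(x,y)=|y|,\qquad F_i(x,y)=\max(|y|,\,1-|x-x_i|).$$

These functions are 1-Lipschitz. We have $V(F_0)=0$, and $V(F_i)=1$ because $(x_i,0)$ is a saddle point. The differences

$$F_i-F_0=\phi(x-x_i,y)$$

have disjoint supports, and their norm is $\varepsilon s$ with $s=\lambda z$. Since $\lambda^2<a_1$, Lemma 3 applies to the point mass at $F_0$ and the uniform prior on $F_1,\dots,F_m$.

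In the non-periodic case we may assume that $\beta_1=\min_i\beta_i$. Use the same functions, with the points $x_i$ on the edge $\{(u,0,\dots,0):1\le u\le1/h_1-1\}$. Now $\log m=(\bar\beta/\beta_1+o(1))z^2/2$. Only a fraction $2^{1-d}$ of each cone lies in $\Omega$, so $s^2=2^{1-d}\lambda^2z^2$. Lemma 3 applies again.

**Theorem 3.** Assume $m=m_1$, and let $s=c\sqrt{2\log m}$ with $0<c<1$. The matrix with first column zero and all other entries $s$ has value 0. Raising one entry of the first column to $s$ makes the value $s$. Apply Lemma 3 and the convexity argument above, and let $c\uparrow1$.

**Theorem 2.** Our priors are a Hölder analogue of the hard inputs for AND–OR trees of Saks and Wigderson (1986). Take a covering that satisfies (9), and points $x_1,\dots,x_m$ at mutual distances at least 4, with $\log m=(a_1+o(1))z^2/2$. Choose also points $y_{kj}\in\Omega_2$, for $k\le l$ and $j\le m'$, at mutual distances at least 4, with $\log m'=(a_2+o(1))z^2/2$.

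Start from $F_*(x,y)=\max_i(1-|x-x_i|)_+$. To *insert the dip* $(i,k,j)$ means to take the minimum with

$$\operatorname{dist}(x,x_i+A_k)+|y-y_{kj}|.$$

This preserves non-negativity and the Lipschitz property. It lowers $F_*$ by $\phi_{A_k}(x-x_i,y-y_{kj})$, and these functions have disjoint supports.

Under the first prior we insert one dip for each pair $(i,k)$, the indices $j$ being independent and uniform. If $x\in x_i+A_k$, then $F(x,\cdot)$ vanishes at the chosen point $y_{kj}$. If $x$ lies in no ball $x_i+\mathbb B$, then $F(x,\cdot)=0$. Hence $V_-(F)=0$.

The second prior is the same, except that one uniformly chosen index $i$ receives no dips. Then $F(x_i,\cdot)=1$, so $V_-(F)=1$.

Sets with $N(A_k)=0$ do not change $F$ and can be ignored. The normalized inner products of $F_*\,du-dZ$ with the remaining dips are sufficient statistics. Consider those belonging to one index $i$, and call them $\xi_{kj}$. Without dips their law $Q$ is standard Gaussian. With dips their law $P$ satisfies

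$$\frac{dP}{dQ}=\prod_k\frac1{m'}\sum_j\exp\big(s_k\xi_{kj}-s_k^2/2\big),\qquad s_k=\lambda N(A_k)z.$$

By (9) there are numbers $c_k\in[0,\sqrt{a_2})$ with

$$a':=\sum_k(\lambda N(A_k)-c_k)^2<a_1.$$

Under $Q$, the number of $j$ with $\xi_{kj}\ge c_kz$ is binomial with mean $m'\exp\{-(c_k^2+o(1))z^2/2\}$, which tends to infinity. So it exceeds half its mean with probability tending to 1. On this event the $k$-th factor of $dP/dQ$ is at least

$$\exp\big\{-\big((\lambda N(A_k)-c_k)^2+o(1)\big)z^2/2\big\}.$$

Thus $dQ/dP\le m^{a'/a_1+o(1)}$ with $Q$-probability tending to 1. Lemma 3 completes the proof of (11).

## 5 Appendix

*Proof of Lemma 1.* The measure of $\{|u|\le s\}$ is proportional to $s^{1/\bar\beta}$. Hence

$$\|\phi\|_2\|K\|_2=\frac{\|\phi\|_2^2}{\|\phi\|_1}=\frac{\int_0^1(1-s)^2s^{1/\bar\beta-1}ds}{\int_0^1(1-s)s^{1/\bar\beta-1}ds}=\kappa.$$

Since $|u|=1-\phi(u)$ on the support of $K$, we get $b_1+b_2=1-\kappa$. □

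*Proof of Lemma 3.* The likelihood ratio is the average of $m$ independent copies of $\ell=dQ/dP$. Under $P$, the variable $\ell I_{\{\ell\le m^c\}}$ has variance at most $m^c$, and the remainder has mean $Q[\ell>m^c]$. So the $L^1$ distance from the average to 1 is at most $m^{(c-1)/2}+2Q[\ell>m^c]$. □

The idea behind Lemma 2 is that noise can hide a change of value only where the optimal action of one player is uncertain given the data, while that of the other is nearly determined. The two ways in which this can happen exclude each other.

The proof borrows two known devices. Posterior covariances are controlled by averaging over the noise level, as in the relation of Guo et al. (2005) between information and mean square error, and in stochastic localization (Eldan, 2020). The passage from Bayes tests to a minimax test is due to Le Cam, see Kraft (1955).

*Proof of Lemma 2.* Constants $C$ depend only on $D$ and $\eta$. For $c\in\mathbb R$, consider the hypotheses

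$$H_0:\ v(\vartheta)\le c,\qquad H_1:\ v(\vartheta)\ge c+(1+2\eta)\Lambda.$$

In Steps 1 to 3 we show that, for every finitely supported prior on $H_0\cup H_1$, the Bayes probability of error is at most $C\Lambda^{-1/2}$. It is enough to prove this for the observation

$$X_\gamma=\vartheta+\zeta,\qquad\zeta=\gamma^{-1/2}\xi,$$

with one value of $\gamma$ in $[\gamma_0,1]$, where $\gamma_0=(1+\eta)^{-2}$. Indeed, such an observation can be simulated from $X$ by adding noise.

*Step 1: choice of $\gamma$.* For $\vartheta\in H_1$, let $\mu(\vartheta)$ be an optimal strategy of the maximizer, and put $\mu=0$ on $H_0$. For $\vartheta\in H_0$, let $\nu(\vartheta)$ be an optimal strategy of the minimizer, and put $\nu=0$ on $H_1$. With $\bar\vartheta=\mathbb E[\vartheta|X_\gamma]$, define

$$p_i=\mathbb E[\mu_i|X_\gamma],\qquad \dot p_i=\mathbb E[\mu_i(\vartheta-\bar\vartheta)|X_\gamma],$$

$$q_j=\mathbb E[\nu_j|X_\gamma],\qquad \dot q_j=\mathbb E[\nu_j(\vartheta-\bar\vartheta)|X_\gamma].$$

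The posterior probabilities of $H_1$ and $H_0$ are $p=\sum p_i$ and $q=\sum q_j$. The Bayes error is $\mathbb E\min(p,q)\le2\mathbb E[pq]$.

The posterior is the prior reweighted by $\exp(\gamma\langle X_\gamma,\vartheta\rangle-\gamma\|\vartheta\|^2/2)$. Differentiating in $X_\gamma$ gives

$$\nabla p_i=\gamma\dot p_i,\qquad\nabla q_j=\gamma\dot q_j. \tag{13}$$

For this step, realize the process $\gamma X_\gamma$ as a Brownian motion with drift $\vartheta$. Its current value is sufficient for its past. So $p_i$ is a bounded martingale in $\gamma$, with quadratic variation $\|\dot p_i\|^2d\gamma$ by (13). For a non-negative convex $\Phi\in C^2[0,1]$, Itô's formula yields

$$\frac12\int_{\gamma_0}^1\mathbb E\sum_i\Phi''(p_i)\|\dot p_i\|^2\,d\gamma\le\mathbb E\sum_i\Phi(p_i)\Big|_{\gamma=1}.$$

The choice $\Phi(t)=t^2$ gives $\int_{\gamma_0}^1\mathbb E\sum_i\|\dot p_i\|^2d\gamma\le1$.

Next take $\Phi(t)=(t+1/m_1)\log(1+m_1t)$. Then $\Phi''(t)=(t+1/m_1)^{-1}$ and $\sum_i\Phi(p_i)\le2\log(1+m_1)$. Since $\sum_i(p_i+1/m_1)\le2$, the Cauchy–Schwarz inequality gives

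$$\int_{\gamma_0}^1\mathbb E\Big(\sum_i\|\dot p_i\|\Big)^2d\gamma\le8\log(1+m_1).$$

The same bounds hold for the $\dot q_j$, with $m_2$ in place of $m_1$. By (iii), we can therefore fix $\gamma\in[\gamma_0,1]$ such that

$$\mathbb E\Big[\sum_i\|\dot p_i\|^2+\sum_j\|\dot q_j\|^2\Big]\le C,\qquad \mathbb E\Big[\sum_i\|\dot p_i\|+\sum_j\|\dot q_j\|\Big]\le C\Lambda. \tag{14}$$

At most $\Lambda$ of the $p_i$, and at most $\Lambda$ of the $q_j$, are as large as $1/\Lambda$. So the variable

$$\mathcal R=\sum_{i:\,p_i\ge1/\Lambda}\|\dot p_i\|+\sum_{j:\,q_j\ge1/\Lambda}\|\dot q_j\|$$

satisfies $\mathbb E\mathcal R\le C\sqrt\Lambda$.

*Step 2: two draws from the posterior.* For $\vartheta\in H_1$ and $\vartheta'\in H_0$, the optimality of the strategies gives

$$\sum_{i,j}\mu_i(\vartheta)\nu_j(\vartheta')\langle k_{ij},\vartheta-\vartheta'\rangle\ge v(\vartheta)-v(\vartheta')\ge(1+2\eta)\Lambda.$$

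For all other pairs the left side vanishes. Integrating over independent draws $\vartheta,\vartheta'$ from the posterior, we obtain

$$(1+2\eta)\Lambda\,pq\le J_1+J_2, \tag{15}$$

where

$$J_1=\sum_{i,j}q_j\langle k_{ij},\dot p_i\rangle,\qquad J_2=-\sum_{i,j}p_i\langle k_{ij},\dot q_j\rangle.$$

*Step 3: bounds for $J_1$ and $J_2$.* Let $\chi:[0,\infty)\to[0,1]$ be a $C^1$ function that equals 0 on $[0,1/\Lambda]$ and 1 on $[2/\Lambda,\infty)$, with $|t\chi'(t)|\le4$. Put

$$\omega_{ij}=(1-\chi(p_i))\,\chi(q_j).$$

We split $J_1$ according to the identity

$$1=(1-\chi(q_j))+\chi(p_i)\chi(q_j)+\omega_{ij}.$$

By (i), $\|\sum_jq_j(1-\chi(q_j))k_{ij}\|\le D\sqrt{2/\Lambda}$ for each $i$. So the first part has expectation at most $C\sqrt\Lambda$, by (14). The second part is at most $D\mathcal R$, since $\|k_{ij}\|\le D$.

For the third part, note that

$$\mathbb E[\mu_i\zeta|X_\gamma]=p_i(X_\gamma-\bar\vartheta)-\dot p_i,\qquad \mathbb E[\nu_j\zeta|X_\gamma]=q_j(X_\gamma-\bar\vartheta)-\dot q_j.$$

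Consequently

$$q_j\dot p_i=p_i\dot q_j-q_j\mathbb E[\mu_i\zeta|X_\gamma]+p_i\mathbb E[\nu_j\zeta|X_\gamma].$$

The expectation of the third part is thus $E_1-E_2+E_3$, where

$$E_1=\mathbb E\sum\omega_{ij}p_i\langle k_{ij},\dot q_j\rangle,\quad E_2=\mathbb E\sum\omega_{ij}q_j\mu_i\langle k_{ij},\zeta\rangle,\quad E_3=\mathbb E\sum\omega_{ij}p_i\nu_j\langle k_{ij},\zeta\rangle.$$

Since $\omega_{ij}=0$ unless $q_j\ge1/\Lambda$, we have $|E_1|\le D\,\mathbb E\mathcal R$.

In $E_2$ we use Gaussian integration by parts, conditionally on $\vartheta$. This is allowed because $\omega_{ij}q_j$ is a $C^1$ function of $X_\gamma$ with bounded gradient. Using (13), and then conditioning on $X_\gamma$, we find

$$E_2=\mathbb E\sum_{i,j}p_i\Big\langle k_{ij},\ -\chi'(p_i)\chi(q_j)q_j\,\dot p_i+(1-\chi(p_i))\big(\chi(q_j)+q_j\chi'(q_j)\big)\dot q_j\Big\rangle.$$

Hence $|E_2|\le5D\,\mathbb E\mathcal R$.

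In $E_3$ we write $\langle k_{ij},\zeta\rangle\le(1+\eta)\big(\Lambda+(\xi_{ij}-\Lambda)_+\big)$. Since $\nu$ is independent of $\xi$, condition (ii) gives

$$\mathbb E\sum_j\nu_j\sum_i(\xi_{ij}-\Lambda)_+\le D.$$

Therefore $E_3\le(1+\eta)\big(\Lambda\,\mathbb E\sum p_iq_j\omega_{ij}+D\big)$. Altogether,

$$\mathbb EJ_1\le(1+\eta)\Lambda\,\mathbb E\sum_{i,j}p_iq_j(1-\chi(p_i))\chi(q_j)+C\sqrt\Lambda.$$

Exchanging the players and replacing $k_{ij}$ by $-k_{ij}$, the same argument gives

$$\mathbb EJ_2\le(1+\eta)\Lambda\,\mathbb E\sum_{i,j}p_iq_j\,\chi(p_i)(1-\chi(q_j))+C\sqrt\Lambda.$$

The two weights $(1-\chi(p_i))\chi(q_j)$ and $\chi(p_i)(1-\chi(q_j))$ add up to at most 1. So (15) implies

$$(1+2\eta)\Lambda\,\mathbb E[pq]\le(1+\eta)\Lambda\,\mathbb E[pq]+C\sqrt\Lambda.$$

Thus $\mathbb E[pq]\le C\Lambda^{-1/2}$, which is the required bound on the Bayes error.

*Step 4: from Bayes tests to an estimator.* Randomized tests form a convex weak\*-compact subset of $L^\infty$. For each $\vartheta$, the error probability is affine and weak\*-continuous on this set. By the minimax theorem (Sion, 1958), every finite subset of $H_0\cup H_1$ admits a test with error at most $C\Lambda^{-1/2}$ at each of its points. By compactness, one test has this property on all of $H_0\cup H_1$. Rounding it at $1/2$ gives a non-randomized test $\tau_c$ and at most doubles the errors.

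Now fix $\vartheta$, write $v=v(\vartheta)$, and let $\nu$ be optimal for the minimizer. Then

$$v(X)\le v+\Lambda+\sum_j\nu_j\sum_i(\xi_{ij}-\Lambda)_+.$$

Together with the symmetric bound, (ii) and Markov's inequality, this shows that $|v(X)-v|\le2\Lambda$ with probability at least $1-2D/\Lambda$.

Let $\hat c$ be the smallest $c\in\eta\Lambda\mathbb Z$ such that $c\ge v(X)-2\Lambda$ and $\tau_c$ accepts $H_0$. If there is none, put $\hat c=v(X)$. At most $5/\eta+1$ points of $\eta\Lambda\mathbb Z$ lie in $[v-4\Lambda,v+\Lambda]$. So, with probability at least $1-C\Lambda^{-1/2}$, none of the corresponding tests errs and $|v(X)-v|\le2\Lambda$.

On this event the first grid point $c\ge v$ is accepted, and every eligible $c\le v-(1+2\eta)\Lambda$ is rejected. Hence

$$v-(1+2\eta)\Lambda<\hat c\le v+\eta\Lambda,$$

and $\hat v=\hat c+\Lambda/2$ has the stated property. □
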